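# Exact Training of Scalar Lipschitz Sub-Patterns and the Price of Decoupled Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise continuous neural network (PCNN) routes each input to one of $N$ continuous sub-patterns. No gradient passes through the routing, so the sub-patterns and the classifier are trained separately. We prove two kinds of global guarantees for such models.

First, for real-valued Lipschitz sub-patterns and the absolute or squared loss, the best $N$ sub-patterns and the best partition of any data set can be computed exactly. The time is polynomial in $N$, the input dimension and the size of the data. If boundaries between parts are penalized and the sub-patterns may not cross, the same algorithm is an $N$-approximation. For general, possibly asymmetric, penalties this factor is optimal under the Unique Games Conjecture.

Second, for every model built from finitely-valued modules, we determine the best approximation factor attainable by training one module at a time with a black-box subroutine, in the worst case over hypothesis classes. For scalar PCNNs with $N\ge2$ and the absolute loss, the factor is $1$ if each example is scored by its best sub-pattern, exactly $N$ if a classifier routes among non-crossing sub-patterns, and infinite if they may cross. In the non-crossing case an explicit meta-algorithm attains the factor $N$, and a variant tolerates bounded noise.

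**Keywords:** Piecewise Continuous Functions, Decoupled Training, Clusterwise Regression, Submodular Minimization, Mixtures of Experts.

**MSC:** 68T07, 68Q32, 68W25, 90C27.

## 1 Introduction

Networks with continuous activation functions cannot approximate a jump uniformly. Kratsios and Zamanlooy [1] therefore proposed the PCNN, a model of the form

$$F=\sum_{k=1}^N f_k\,I_{K_k}.\tag{1}$$

Its *sub-patterns* $f_k$ are feedforward networks, and its *parts* $K_k$ are cut out by a deep classifier. They train it in a decoupled way: draw a partition of the data, fit one network on each part, and teach the classifier which network performs best. They show that the model is universal and that fixed sub-patterns admit a best partition. They do not compare the trained model with the best one. This leaves two questions. Can the best sub-patterns and partition be found efficiently? And how much is lost by never training the components jointly?

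What is known about the first question is mostly discouraging. It is studied as clusterwise regression and as multiple choice learning [2]. For affine sub-patterns it is NP-hard already when $N=2$ [3]. The exact algorithm of [4] and the subsampling algorithm of [5] are exponential in both $N$ and the dimension. Models that also penalize boundaries, such as [6], are usually fitted by local descent. Two special cases are classical. Constant sub-patterns give scalar quantization [7]. Maximizing the number of points that lie exactly on $N$ Lipschitz graphs is a problem about unions of antichains [8, 9].

We show that the problem is solvable in polynomial time for real-valued Lipschitz sub-patterns under the absolute and squared losses. We do so by replacing the objective with a submodular function that has the same minimum. Sorting several solutions to obtain submodularity appears in [10], for diverse labelings. Submodular minimization solves non-convex regression problems for a single function in [11, 12], and the elimination of continuous variables goes back to [13].

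For the second question, [14] shows that training the experts before the gate fails in a Gaussian example. We characterize what any black-box decoupled algorithm can achieve for a model with finitely-valued modules. The only obstruction is a distribution under which each module, on its own, is independent of the response. The characterization is in the spirit of the theorems that a basic relaxation is optimal for constraint satisfaction [15, 16]. It is also related to the weak-learning conditions of [17, 18]. Our algorithms use standard tools from boosting and online learning [19–23] together with systematic sampling [24].

#### Organization of Paper

Section 2 defines the models. Section 3.1 treats training on a data set, Section 3.2 determines the price of decoupling, and Section 3.3 gives the meta-algorithm. Section 4 discusses the limits of the results.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$ and $\sigma(t)=e^t/(1+e^t)$. The indicator of a statement is $I[\cdot]$. Coordinatewise maximum and minimum are $\vee$ and $\wedge$. The $k$-th smallest of $z_1,\dots,z_N$ is $z_{(k)}$. Lipschitz constants refer to $\|\cdot\|_\infty$ on $\mathbb R^d$. All functions are assumed measurable.

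### 2.1 The PCNN Model

We consider (1) when the parts partition the input space. Then $F(x)=f_{c(x)}(x)$ for a *classifier* $c$ with values in $[N]$. Any labeling of finitely many inputs is realized by a ReLU classifier of the kind used in [1].

The PCNN is *non-crossing* if $f_1\le\dots\le f_N$. A *rank-routed* model is a function $F(x)=f_{(c(x))}(x)$, in which the classifier selects the $c(x)$-th smallest value. Every non-crossing PCNN is rank-routed.

### 2.2 The Training Problem

The data consist of distinct inputs $x_1,\dots,x_n\in\mathbb Q^d$, responses $y_i\in\mathbb Q$, and non-negative rationals $\lambda$, $p_i$ and $w_{ij}$. The loss is $\ell(t)=|t|$ or $\ell(t)=t^2$. For $\lambda$-Lipschitz $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ and $c\in[N]^n$, let

$$\mathcal E(f,c)=\sum_{i}p_i\,\ell\big(f_{c_i}(x_i)-y_i\big)+\sum_{i,j}w_{ij}\,I[c_i>c_j].\tag{2}$$

Some regularity constraint is needed, since otherwise one network interpolates the data. If $w$ is symmetric, the second sum is the total weight of the pairs separated by the partition, a discrete measure of its boundary.

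### 2.3 Decoupled Algorithms

**Definition 2.1 (Modular Model).** A modular model consists of finite sets $Y,A,Z_1,\dots,Z_M$, a *readout* $\Phi:Z=\prod_jZ_j\to A$, and a loss $L:Y\times A\to[0,1]$. An *instance* consists of a distribution of pairs $(x,y)\in X\times Y$ and classes $\mathcal H_j$ of *modules* $X\to Z_j$. The *risk* of a predictor is its expected loss, and

$$\mathrm{OPT}=\inf_{h_j\in\mathcal H_j}\mathbb E\,L\big(y,\Phi(h_1(x),\dots,h_M(x))\big).$$

**Definition 2.2 (Decoupled Algorithm).** A decoupled algorithm receives independent examples and accesses the classes only through *calls*. In a call it chooses one $j$ and an objective function of $h\in\mathcal H_j$, and it receives a minimizer. The objective may depend on the examples and on all modules returned so far. The output is an arbitrary, possibly randomized, predictor.

The meta-algorithm of [1] has this form, with its subroutine GET_FFNN answering the calls.

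Our upper bounds use only objectives $\mathbb E\,J(x,y,h(x))$ with $|J|\le1$. A call has *accuracy* $\delta$ if, given the past, the objective of the returned module exceeds the infimum by at most $\delta$ in expectation. For a class of $H$ functions, empirical minimization on $O(\delta^{-2}\log H)$ fresh examples has accuracy $\delta$.

## 3 Main Results

The proofs are given in the appendices.

### 3.1 Global Training Guarantees

Let $\ell^+(t)=\ell(\max\{t,0\})$ and $\ell^-(t)=\ell(\min\{t,0\})$. Let $\mathcal P$ be the polyhedron of arrays $v=(v_i^k)_{i\in[n],k\in[N]}$ satisfying

$$v_i^1\le\dots\le v_i^N,\qquad v_i^k-v_j^k\le\lambda\|x_i-x_j\|_\infty .$$

We replace (2) by

$$\mathcal S(v,c)=\sum_ip_i\Big[\sum_{k\ge c_i}\ell^-(v_i^k-y_i)+\sum_{k\le c_i}\ell^+(v_i^k-y_i)\Big]+\sum_{i,j}w_{ij}(c_i-c_j)_+ .\tag{3}$$

In (3) an example pays for its own sub-pattern and for every sub-pattern lying between that one and its response.

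**Algorithm 1 (Train on a Data Set).**

1. Define $g(c)=\min_{v\in\mathcal P}\mathcal S(v,c)$. Each value is a linear or convex quadratic program.
2. Minimize $g$ over $[N]^n$ by submodular minimization.
3. Return the minimizer $c$ and, for a corresponding optimal $v$, the ReLU networks $f_k(x)=\min_i\,(v_i^k+\lambda\|x-x_i\|_\infty)$.

**Theorem 3.1 (Scalar Lipschitz Sub-Patterns Can Be Trained Exactly).** *Algorithm 1 runs in time polynomial in $N$ and the bit size of the data. If $w=0$, it returns a global minimizer of (2) over all partitions and all $N$-tuples of real-valued $\lambda$-Lipschitz functions.*

The competing sub-patterns may cross. No separation, noise model or initialization is assumed.

The experiments in [1] report that the benefit of adding parts levels off. For the optimal Lipschitz training loss this always happens.

**Proposition 3.2 (Diminishing Returns).** *Let $w=0$, and let $\mathcal E_N$ be the minimum of (2) with $N$ parts. Then $\mathcal E_{N}-\mathcal E_{N+1}\le\mathcal E_{N-1}-\mathcal E_{N}$ for every $N\ge2$.*

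The restriction to real values in Theorem 3.1 cannot be dropped unless P = NP.

**Proposition 3.3 (Two Outputs Are Hard).** *It is NP-hard to decide whether data in $\mathbb R^d\times\mathbb R^2$, with $d$ part of the input, lie on the graphs of three maps with $1$-Lipschitz coordinates.*

Once the partition is penalized, a factor $N$ appears.

**Theorem 3.4 (Training with a Boundary Penalty).** *Consider minimizing (2) over non-crossing PCNNs.*

1. *Algorithm 1 returns a non-crossing PCNN whose objective is at most $N$ times the minimum.*
2. *Assume the Unique Games Conjecture. For every fixed $N\ge2$ and $\epsilon>0$, approximating the minimum within $N-\epsilon$ is NP-hard. For symmetric $w$ and $N\ge3$, approximating it within $N-1-\epsilon$ is NP-hard.*

### 3.2 The Price of Decoupled Training

We now allow arbitrary classes, such as networks of a fixed architecture, and treat the training of a single module as a black box.

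**Definition 3.5 (Price of Decoupling).** A law $\pi$ of $(y,z)\in Y\times Z$ is *blind* if $y$ is independent of $z_j$ for each $j$ separately. The *price* $\gamma$ of a modular model is the least $\alpha\ge1$ such that

$$\min_{a\in A}\mathbb E_\pi L(y,a)\le\alpha\,\mathbb E_\pi L(y,\Phi(z))\qquad\text{for every blind }\pi.$$

If there is no such $\alpha$, then $\gamma=\infty$.

The price depends only on the readout and the loss.

**Theorem 3.6 (The Price Is the Optimal Factor).** *Fix a modular model, and let $q=\max_j\#Z_j$.*

1. *If $\gamma<\infty$, then for every $T$ there is a decoupled algorithm that makes $MT$ calls of accuracy $\delta$ and, on every instance, has expected risk at most*
$$\gamma\big(\mathrm{OPT}+M\sqrt{q/T}+M\delta\big).$$
2. *For every $1\le\alpha<\gamma$ there is an $\epsilon>0$ with the following property. For all $n$ and $H\ge2$, every decoupled algorithm that uses $n$ examples and at most $\epsilon H$ calls has expected risk at least $\alpha\,\mathrm{OPT}+\epsilon$ on some instance whose classes have at most $H$ members.*

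Thus the factor $\gamma$ is reached with a number of calls that does not depend on the classes. Any smaller factor requires essentially enumerating them, however much data is available. In contrast, joint empirical minimization reaches $\mathrm{OPT}+\epsilon$ from $O(\epsilon^{-2}M\log H)$ examples.

For binary outputs the price has a closed form. Call $\psi:Z\to\mathbb R$ *additive* if $\psi(z)=\sum_j\psi_j(z_j)$. For $\Phi:Z\to\{0,1\}$, let $\kappa(\Phi)\in[1,\infty]$ be the least $\kappa$ such that some additive $\psi$ takes values in $[1,\kappa]$ where $\Phi=1$ and in $[-\kappa,-1]$ where $\Phi=0$.

**Proposition 3.7 (Computing the Price).** *Let $Y=A\subset[0,1]$ be finite and $L(y,a)=|y-a|$. Then*

$$\gamma\le\max_\tau\frac{1+\kappa(I[\Phi>\tau])}2 .$$

*If $Y=\{0,1\}$, then $\gamma=(1+\kappa(\Phi))/2$.*

So a binary model has a finite price exactly when its readout is the threshold of an additive function. We now specialize to PCNNs.

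**Theorem 3.8 (The Price of Decoupling a PCNN).** *Let $N\ge2$, and let $Y\subset[0,1]$ be finite and contain $0$ and $1$. Let the sub-patterns take values $z_1,\dots,z_N\in Y$, and let the classifier take a value $c\in[N]$. The price is as follows.*

| | Routing | Readout | Loss | Price |
|---|---|---|---|---|
| (i) | best sub-pattern | $(z_1,\dots,z_N)$ | $\min_k\lvert y-a_k\rvert$ | $1$ |
| (ii) | by rank | $z_{(c)}$ | $\lvert y-a\rvert$ | $N$ |
| (iii) | by index | $z_c$ | $\lvert y-a\rvert$ | $\infty$ |

*In (ii) the lower bound holds already against non-crossing PCNNs. In (ii) and (iii) it holds even if all $N$ sub-patterns are trained jointly as one module.*

*If $Y$ in (i) is replaced by any finite metric space of diameter at most one, the price equals the integrality gap of the standard linear relaxation of the weighted $N$-median problem on $Y$.*

This gap is at most $3$ [25]. For scalar outputs, then, separating the sub-patterns from one another costs nothing, and the entire cost comes from separating them from the classifier. By (iii), when sub-patterns may cross, no decoupled algorithm has a guarantee valid for all classes with a number of calls independent of the classes. This is so even for noiseless data generated by a two-part PCNN.

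### 3.3 The Training Meta-Algorithm

The predictor in Theorem 3.6 need not be a PCNN, and its bound depends on $q$. The following procedure removes both defects in case (ii).

Let $\mathcal F$ be any class of real-valued functions and $\mathcal C$ any class of classifiers. Let $y$ be real. Call $L:\mathbb R^2\to[0,1]$ *unimodal* if $L(y,y)=0$ and $L(y,\cdot)$ is non-increasing to the left of $y$ and non-decreasing to its right. Let $\tau$ be uniform on $[0,1]$ and independent of $(x,y)$, and put

$$e^-(a)=I[a<y,\ L(y,a)>\tau],\qquad e^+(a)=I[a>y,\ L(y,a)>\tau].$$

The quantities $S^\pm_t$, $\omega^\pm_t$ and $\xi_t^\pm$ below are functions of $(x,y,\tau)$.

**Meta-Algorithm 2 (Train a Non-Crossing PCNN).** Fix $m$, and set $\eta=m^{-1/2}$ and $S_0^\pm=0$.

1. For $t=1,\dots,m$:
   - Put $\omega_t^\pm=\sigma(\eta S^\pm_{t-1})$.
   - Train $g_t\in\mathcal F$ on the objective $\mathbb E[\omega_t^-e^-(g(x))+\omega_t^+e^+(g(x))]$.
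   - Train $b_t\in\mathcal C$ on the objective $\mathbb E[(\omega_t^+-\omega_t^-)\,b(x)/N]$.
   - Put $S_t^\pm=S_{t-1}^\pm+\xi_t^\pm$, where
   $$\xi_t^-=e^-(g_t(x))-\frac{b_t(x)-1}N,\qquad \xi_t^+=e^+(g_t(x))-\frac{N-b_t(x)}N .$$
2. Let $s_1(x)\le\dots\le s_{mN}(x)$ list the values $g_t(x)$, each repeated $N$ times. Let $B(x)=\sum_t(b_t(x)-1)$.
3. Draw $\theta$ uniformly from $[m]$. Return the PCNN $\hat F$ with sub-patterns $\hat f_k=s_{\theta+(k-1)m}$ and parts
$$\hat K_k=\{x:\ B(x)<\theta+(k-1)m\le B(x)+m\}.$$

Since $0\le B\le m(N-1)$, the $N$ parts form a partition. The two calls of each round can run in parallel. Each $\hat f_k$ is an order statistic of $g_1,\dots,g_m$. It need not belong to $\mathcal F$, but it is a ReLU network if the $g_t$ are, and it inherits any Lipschitz bound they share.

**Theorem 3.9 (The Optimal Factor Is Attained by a PCNN).** *Let $L$ be unimodal and let the $2m$ calls have accuracy $\delta$. For every distribution of $(x,y)$ and every rank-routed $F$ with sub-patterns in $\mathcal F$ and classifier in $\mathcal C$,*

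$$\mathbb E\,L(y,\hat F(x))\le N\Big(\mathbb E\,L(y,F(x))+\frac4{\sqrt m}+2\delta\Big).$$

Here the factor $N$ also multiplies the noise. A preliminary stage avoids this.

**Theorem 3.10 (Learning from Noisy Data).** *Let $y$ and the functions in $\mathcal F$ take values in $[0,1]$, and let $r(x)=\mathbb E[y\mid x]$. There is a decoupled algorithm that makes $4m$ calls of accuracy $\delta$ and returns a non-crossing PCNN $\hat F$ with $N$ parts. For every $F$ as in Theorem 3.9,*

$$\mathbb E|\hat F(x)-r(x)|\le N^2\Big(3\,\mathbb E|F(x)-r(x)|+\frac7{\sqrt m}+10\delta\Big).$$

In particular, if $r$ is a non-crossing PCNN built from $\mathcal F$ and $\mathcal C$, the error tends to zero as $m\to\infty$ and $\delta\to0$, for every input distribution.

## 4 Conclusion

Because real values can be sorted, optimal Lipschitz sub-patterns can be computed exactly, and sub-patterns from any class can be trained separately from one another without loss. Constraining or learning the partition changes this. For non-crossing sub-patterns it costs a factor $N$, both for polynomial-time algorithms under the Unique Games Conjecture and for black-box decoupled ones. For crossing sub-patterns, black-box decoupling has no finite factor.

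The results have limits. Algorithm 1 is polynomial, but we make no claim about its practical speed. The upper bounds of Sections 3.2 and 3.3 assume that a single module can be trained accurately on objectives that may be non-convex. The lower bound of Theorem 3.6 is a worst case over classes, so a particular architecture may behave better.

## A Proofs of the Negative Results

### A.1 Proof of Proposition 3.3

Three-colorability is NP-complete for planar graphs of maximum degree four [26]. Such a graph, on the vertex set $[n]$, can be properly four-colored in polynomial time by the constructive form of Brooks' theorem [27]. Encode the color of $i$ as $y_i\in\{0,1\}^2$.

Put $\rho_{ii}=0$, $\rho_{ij}=1/2$ for edges, and $\rho_{ij}=1$ otherwise. This is a metric, so the points $x_i=(\rho_{ij})_{j\in[n]}$ satisfy $\|x_i-x_j\|_\infty=\rho_{ij}$. Hence $\|y_i-y_j\|_\infty>\|x_i-x_j\|_\infty$ exactly when $ij$ is an edge.

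Real-valued Lipschitz functions extend with the same constant. A set of examples therefore lies on the graph of a map with $1$-Lipschitz coordinates if and only if it is an independent set. So three maps suffice if and only if the graph is three-colorable. ∎

### A.2 Proof of Theorem 3.4 (2)

For a directed acyclic graph with $u$ vertices, let $D_k$ be the least number of vertices whose deletion leaves no directed path with $k$ vertices. We use Svensson's theorem [28, Theorem 1.1]. Under the Unique Games Conjecture, for fixed $k\ge2$ and $\epsilon'>0$, it is NP-hard to distinguish between these cases:

- $D_k\le(1/k+\epsilon')u$;
- every induced subgraph on $\epsilon'u$ vertices contains a path with $u^{1-\epsilon'}$ vertices.

In the second case $D_k\ge D_{k+2}\ge(1-\epsilon')u$ once $u$ is large.

*Pairs.* Take $d=\lambda=1$. A *pair* $a$ consists of two equally weighted examples $a^-=(3j,0)$ and $a^+=(3j+1,2)$, with a different integer $j$ for each pair. A labeling *violates* the pair if $c(a^-)\ge c(a^+)$.

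For a violated pair, non-crossing sub-patterns satisfy $f_{c(a^+)}(3j+1)\le f_{c(a^-)}(3j)+1$. The pair then costs at least $2\ell(1/2)$ times its weight. Equality holds if all sub-patterns take the values $1/2$ and $3/2$ at its two inputs. A pair that is not violated costs nothing if, at both its inputs, $f_k=0$ for $k\le c(a^-)$ and $f_k=2$ otherwise.

These choices are compatible, because different pairs are at distance at least two. So for a fixed labeling, the least value of the first sum in (2) is the total cost of the violated pairs. The weights let us prescribe each cost.

*General weights.* Give each vertex $a$ a pair of cost $1$, and put $w_{a^+b^-}=u$ for each arc $(a,b)$. A labeling with objective below $u$ has $c(a^+)\le c(b^-)$ on all arcs. Along a path of unviolated vertices,

$$c(a_1^-)<c(a_1^+)\le c(a_2^-)<c(a_2^+)\le\cdots,$$

so the path has fewer than $N$ vertices. Hence the minimum is at least $D_N$.

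Conversely, delete an optimal set of vertices. For a surviving $a$, let $h(a)\le N-1$ be the largest number of vertices on a surviving path that ends at $a$. Label $(a^-,a^+)$ by $(h(a),h(a)+1)$ if $a$ survives, and by $(N,1)$ otherwise. The objective is $D_N$. Thus the minimum equals $D_N$, and Svensson's theorem with $k=N$ applies.

*Symmetric weights.* Give each vertex $a$ a pair of cost $0$, with symmetric weight $1$ between $a^-$ and $a^+$. Give each arc $e=(a,b)$ a pair of cost $u$. Put symmetric weight $u$ between $e^-$ and $a^+$, and between $e^+$ and $b^-$.

A labeling with objective below $u$ has $c(a^+)<c(b^-)$ on all arcs, and it pays $1$ for every vertex with $c(a^-)\ne c(a^+)$. The other vertices contain no path with $N+1$ vertices. So the minimum is at least $D_{N+1}$.

Conversely, delete a set attaining $D_{N-1}$, so that now $h(a)\le N-2$. Give both points of a surviving $a$ the label $h(a)+1$, and label deleted vertices $(N,1)$. For each arc, copy the labels of $a^+$ and $b^-$ to $e^-$ and $e^+$. The objective is $D_{N-1}$. Svensson's theorem with $k=N-1$ finishes the proof. ∎

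### A.3 Proof of Theorem 3.6 (2)

Choose a blind $\pi$ for which $\beta=\min_a\mathbb E_\pi L(y,a)$ exceeds $\alpha\,\mathbb E_\pi L(y,\Phi(z))$ by some $\Delta>0$. Put $\epsilon=\Delta/(M+2)$, and let $X$ be a finite set with at least $n/\epsilon$ points.

We draw a random instance. Independently for each $x\in X$, draw $(y(x),z(x))$ from $\pi$. The examples are $(x,y(x))$ with $x$ uniform. The class $\mathcal H_j$ is a list, in uniformly random order, of the *planted* function $z_j(\cdot)$ and $H-1$ *decoys*. All values of all decoys are drawn independently from the $j$-th marginal of $\pi$. A call returns the first minimizer in the list. The planted model has average risk $\mathbb E_\pi L(y,\Phi(z))$.

Run the algorithm, with the same examples and coins, in several settings. In the setting $W$ the lists are complete. In $W_0$ all planted functions are removed. In $W_j$ only the $j$-th planted function is kept.

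In $W_0$, for any $x$ outside the sample, the output is independent of $y(x)$. Its average risk is therefore at least $\beta-n/\#X\ge\beta-\epsilon$.

Next consider $W_j$. Since $\pi$ is blind, $z_j(\cdot)$ is independent of $y(\cdot)$. So the $H$ members of the $j$-th list are independent, identically distributed, and independent of everything else used in this setting. The position of the planted function is then uniform and independent of the run. At most $\epsilon H$ positions are returned, so the planted position is returned with probability at most $\epsilon$.

Until a planted function is returned in $W$, all these runs coincide. If the first one returned is the $j$-th, it is also returned in $W_j$. Hence the outputs in $W$ and $W_0$ differ with probability at most $M\epsilon$. The average risk in $W$ is thus at least

$$\beta-(M+1)\epsilon=\alpha\,\mathbb E_\pi L(y,\Phi(z))+\epsilon .$$

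On some instance, therefore, the expected risk is at least $\epsilon$ plus $\alpha$ times the risk of the planted model. The latter risk is at least $\mathrm{OPT}$. ∎

## B Proofs of Supporting Results

**Lemma B.1.** *Let $v^1\le\dots\le v^N$ and $y$ be real, and put*

$$s(c)=\sum_{k\ge c}\ell^-(v^k-y)+\sum_{k\le c}\ell^+(v^k-y).$$

*Then $\ell(v^c-y)\le s(c)\le N\ell(v^c-y)$ for all $c\in[N]$, and $\min_cs(c)=\min_k\ell(v^k-y)$.*

*Proof.* Suppose $v^c\le y$. The second sum vanishes. The first contains the term $\ell(v^c-y)$, and its other terms are no larger. They all vanish if $c$ is the largest index with $v^c\le y$. The case $v^c\ge y$ is symmetric, with $s(c)=\ell(v^c-y)$ for the smallest such index. One of these two indices minimizes $\ell(v^k-y)$. ∎

**Lemma B.2.** *The function $g$ of Algorithm 1 is submodular:*

$$g(c\wedge c')+g(c\vee c')\le g(c)+g(c').$$

*Proof.* Each constraint defining $\mathcal P$ bounds a difference of two coordinates, so $\mathcal P$ is closed under $\vee$ and $\wedge$. We claim that

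$$\mathcal S(v\vee v',c\wedge c')+\mathcal S(v\wedge v',c\vee c')\le\mathcal S(v,c)+\mathcal S(v',c').\tag{4}$$

The first sum in (3) is a non-negative combination of the terms

$$I[c_i\le k]\,\ell^-(v_i^k-y_i)\qquad\text{and}\qquad I[c_i\ge k]\,\ell^+(v_i^k-y_i).$$

Each is a function of $c_i$ times a function of $v_i^k$, and the two factors are monotone in the same direction. The left side of (4) pairs the smaller label with the larger value. So (4) holds for these terms by the rearrangement inequality.

For the second sum, $(c_i-c_j)_+=\sum_kI[c_i>k]\,I[c_j\le k]$. These two factors are monotone in opposite directions, and the left side of (4) pairs smaller label with smaller label. The rearrangement inequality applies again.

Applying (4) to optimal arrays for $c$ and $c'$ proves the lemma. ∎

*Proof of Proposition 3.2.* Pool optimal families of $N-1$ and $N+1$ functions, and sort the $2N$ functions pointwise. The sorted functions are $\lambda$-Lipschitz. Split them into two new families of size $N$ according to the parity of their rank.

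Fix $i$ and $\tau\ge0$. Say that a function $f$ *hits* if $\ell(f(x_i)-y_i)\le\tau$. The ranks that hit are consecutive. If there are at least two, both new families contain a hit. If there is exactly one, then one new family and one old family contain a hit. So no more new families than old ones lack a hit. Integrating over $\tau$ and summing with weights $p_i$ gives $2\mathcal E_N\le\mathcal E_{N-1}+\mathcal E_{N+1}$. ∎

*Proof of Proposition 3.7.* First let $Y=\{0,1\}$. Let $s\in[0,1]$ be the minimum of $P_1(\Phi=0)+P_0(\Phi=1)$ over pairs of laws $P_0,P_1$ on $Z$ with the same $M$ marginals.

For a blind law with $p=\mathbb P(y=1)\in(0,1)$, the conditional laws of $z$ form such a pair. The best constant has loss $\min\{p,1-p\}$, and the model has loss at least $s\min\{p,1-p\}$. Equality holds for $p=1/2$ and an optimal pair. Hence $\gamma=1/s$.

By linear programming duality,

$$s=\max_{\psi\text{ additive}}\Big\{\min_z\big(I[\Phi(z)=0]+\psi(z)\big)+\min_z\big(I[\Phi(z)=1]-\psi(z)\big)\Big\}.$$

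Adding a constant to $\psi$ makes the two minima equal. So for $s'>0$, we have $s\ge s'$ if and only if some additive $\psi$ lies in $[s'/2,\,1-s'/2]$ where $\Phi=1$, and in the negative of that interval where $\Phi=0$. After rescaling, this says that $\kappa(\Phi)\le2/s'-1$. Therefore $1/s=(1+\kappa(\Phi))/2$.

For general $Y$, let $\pi$ be blind and let $a\in Y$ be a median of $y$. For every $\tau$, the law of $(I[y>\tau],z)$ is blind, and $I[a>\tau]$ is a best constant prediction of $I[y>\tau]$. Apply the binary case to $I[\Phi>\tau]$ and integrate over $\tau$, using

$$|y-a|=\int_0^1\big|I[y>\tau]-I[a>\tau]\big|\,d\tau .\qquad∎$$

## C Proofs of Main Results

### C.1 Proof of Theorems 3.1 and 3.4 (1)

For fixed $c$, introduce variables for the positive and negative parts of $v_i^k-y_i$. Then $g(c)$ is the value of a feasible rational linear or convex quadratic program that is bounded below. Such programs attain their minimum and can be solved exactly in polynomial time [29].

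Identify $c$ with the set $\{(i,k):k<c_i\}\subseteq[n]\times[N-1]$. These sets are closed under union and intersection, and $g$ is submodular on them by Lemma B.2. A rational submodular function on such a family can be minimized, given an evaluation oracle, in time polynomial in the size of the ground set and the bit size of its values [30, §§10.2–10.3]. This proves the bound on the running time.

For $v\in\mathcal P$, the functions in Step 3 are $\lambda$-Lipschitz and non-crossing, and $f_k(x_i)=v_i^k$. Conversely, the values of any non-crossing $\lambda$-Lipschitz tuple form an array in $\mathcal P$. Since $I[c_i>c_j]\le(c_i-c_j)_+\le N\,I[c_i>c_j]$, Lemma B.1 gives

$$\mathcal E(f,c)\le\mathcal S(v,c)\le N\,\mathcal E(f,c).$$

The algorithm minimizes $\mathcal S$, so Theorem 3.4 (1) follows.

Now let $w=0$, and let $(f',c')$ be any competitor, possibly crossing. Its pointwise order statistics are $\lambda$-Lipschitz, so their values form an array $v'\in\mathcal P$. By the last assertion of Lemma B.1, the output $(f,c)$ satisfies

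$$\mathcal E(f,c)\le\min_{c''}\mathcal S(v',c'')=\sum_ip_i\min_k\ell\big(f_k'(x_i)-y_i\big)\le\mathcal E(f',c').\qquad∎$$

### C.2 Proof of Theorem 3.6 (1)

For a tuple $\mu=(\mu_j)$ of laws on the sets $Z_j$, let $\Psi_y(\mu)$ be the least value of $\mathbb E\,L(y,\Phi(z))$ over random $z$ with these marginals.

*Step 1: rounding.* Fix $\mu$ and a law of $y$. Given $y$, draw $z$ from a law attaining $\Psi_y(\mu)$. The joint law is blind, so $\min_a\mathbb E\,L(y,a)\le\gamma\,\mathbb E\,\Psi_y(\mu)$. This holds for every law of $y$. By the minimax theorem there is a law $Q_\mu$ on $A$ with

$$\mathbb E_{a\sim Q_\mu}L(y,a)\le\gamma\,\Psi_y(\mu)\qquad\text{for all }y\in Y.\tag{5}$$

*Step 2: duality.* Let $\mathcal D_y$ be the polytope of tuples $\varphi=(\varphi_j)$, with $\varphi_j:Z_j\to[-1,1]$, such that $\sum_j\varphi_j(z_j)\le L(y,\Phi(z))$ for all $z$. We claim that

$$\Psi_y(\mu)=\max_{\varphi\in\mathcal D_y}\langle\varphi,\mu\rangle.\tag{6}$$

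Without the restriction to $[-1,1]$ this is linear programming duality. Take an optimal $\varphi$ for the unrestricted problem. For $j=1,\dots,M$ in turn, replace $\varphi_j$ by the largest function that the constraints allow. Each $\varphi_j$ is then a minimum of functions of oscillation at most one, so it has oscillation at most one. Add constants that sum to zero so that $\max\varphi_j=0$ for $j\ge2$. Then $0\le\Psi_y(\mu)\le\max\varphi_1\le1$. All values now lie in $[-1,1]$, which proves (6).

*Step 3: training.* We run projected gradient ascent [20] separately for each $(x,y)$. Put $\varphi^1(x,y)=0\in\mathcal D_y$ and $\eta=\sqrt{q/T}$. In round $t$, for each $j$, obtain $h_j^t$ by a call with objective $\mathbb E\,\varphi_j^t(x,y)(h(x))$. Let $\chi^t(x)$ be the tuple of point masses at the values $h_j^t(x)$. Let $\varphi^{t+1}$ be the Euclidean projection of $\varphi^t+\eta\chi^t$ onto $\mathcal D_y$.

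Compare each $h_j^t$ with the $j$-th module of any model, and use the constraint defining $\mathcal D_y$. This gives

$$\mathbb E\langle\varphi^t,\chi^t\rangle\le\mathrm{OPT}+M\delta .$$

For every $\varphi\in\mathcal D_y$ we also have

$$\|\varphi^{t+1}-\varphi\|_2^2\le\|\varphi^t-\varphi\|_2^2-2\eta\langle\varphi-\varphi^t,\chi^t\rangle+\eta^2M .$$

Summing over $t$ and using $\|\varphi\|_2^2\le Mq$ yields $\sum_t\langle\varphi-\varphi^t,\chi^t\rangle\le M\sqrt{qT}$.

Put $\mu(x)=T^{-1}\sum_t\chi^t(x)$, which does not depend on $y$. By (6),

$$\mathbb E\,\Psi_y(\mu(x))\le\mathrm{OPT}+M\sqrt{q/T}+M\delta .$$

At the input $x$, predict with a sample from $Q_{\mu(x)}$. The bound follows from (5). ∎

### C.3 Proof of Theorem 3.8

*Routing by rank.* For a threshold $\tau$, let

$$\psi(z,c)=2c-1-2\,\#\{k:z_k\le\tau\}.\tag{7}$$

This function is additive and takes odd integer values of modulus at most $2N-1$. It is positive exactly when $z_{(c)}>\tau$. Proposition 3.7 gives $\gamma\le N$.

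For the lower bound, let $y\in\{0,1\}$ and $c\in[N]$ be independent and uniform. Put $u=c-1$ if $y=1$, and $u=c\bmod N$ if $y=0$. Let $z_k=I[k>u]$, so that $z_1\le\dots\le z_N$.

Given either value of $y$, the variable $u$ is uniform on $\{0,\dots,N-1\}$. Hence $y$ is independent of the whole vector $(z_1,\dots,z_N)$, as well as of $c$. We have $z_c=y$ unless $y=0$ and $c=N$. The model therefore has loss $1/(2N)$, while every constant has loss at least $1/2$. So $\gamma\ge N$.

*Routing by index.* Let $y\in\{0,1\}$ and $c\in\{1,2\}$ be independent and uniform. Put $z_c=y$, $z_{3-c}=1-y$, and $z_k=0$ for $k>2$. Again $y$ is independent of $(z_1,\dots,z_N)$ and of $c$. The model has loss zero, so $\gamma=\infty$.

Both laws remain blind when the sub-patterns are grouped into one module. Section A.3 compares the algorithm with the planted model, which is non-crossing for the first law. This proves the additional claims about (ii) and (iii).

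*Best sub-pattern.* Let $(Y,\rho)$ be a finite metric space of diameter at most one. For a measure $\nu$ on $Y$ of total mass $N$, put

$$\Lambda_y(\nu)=\int_0^1\big(1-\nu\{a:\rho(y,a)\le\tau\}\big)_+\,d\tau .$$

This is the cost of assigning $y$ to the nearest unit of mass of $\nu$. So $\min_\nu\mathbb E\,\Lambda_y(\nu)$ is the value of the $N$-median relaxation whose demands are given by the law of $y$. The integral optimum is $\min_{a\in Y^N}\mathbb E\min_k\rho(y,a_k)$.

For a blind law, let $\nu$ be the sum of the laws of the $z_k$. The union bound, applied given $y$, shows that $\mathbb E\min_k\rho(y,z_k)\ge\mathbb E\,\Lambda_y(\nu)$.

Conversely, fix $\nu$ and a law of $y$. Given $y$, split $\nu$ into $N$ probability measures in order of increasing distance from $y$. Draw one point from each, and permute the points uniformly at random. Given $y$, each $z_k$ has law $\nu/N$, so the joint law is blind. Its loss is $\mathbb E\,\Lambda_y(\nu)$. Hence $\gamma$ equals the integrality gap.

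Finally, let $Y\subset\mathbb R$, and let $Q:(0,N]\to Y$ be the quantile function of $\nu$. For $\theta$ uniform on $(0,1]$, the points $Q(\theta),\dots,Q(\theta+N-1)$ all miss a given interval of mass $b$ with probability $(1-b)_+$. Their expected loss at $y$ is therefore $\Lambda_y(\nu)$, and the gap is one. ∎

### C.4 Proof of Theorem 3.9

The function $e^-$ is non-increasing and $e^+$ is non-decreasing. The mean of $e^-(a)+e^+(a)$ over $\tau$ is $L(y,a)$. Write $F=f_{(c)}$ and $R=\mathbb E\,L(y,F(x))$.

*Step 1: one round.* Let $u^\pm=\sum_ke^\pm(f_k(x))$. By monotonicity, $e^-(F)=1$ if and only if $u^-\ge c$, and $e^+(F)=1$ if and only if $u^+\ge N-c+1$. Therefore

$$\frac{u^--(c-1)}N\le e^-(F),\qquad\frac{u^+-(N-c)}N\le e^+(F).$$

Compare the objective of $g_t$ with the average objective of $f_1,\dots,f_N$, and the objective of $b_t$ with that of $c$. Since $0\le\omega_t^\pm\le1$,

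$$\mathbb E[\omega_t^-\xi_t^-+\omega_t^+\xi_t^+]\le\mathbb E\Big[\omega_t^-\frac{u^--(c-1)}N+\omega_t^+\frac{u^+-(N-c)}N\Big]+2\delta\le R+2\delta .$$

*Step 2: the potential.* Let $\phi(s)=\eta^{-1}\ln(1+e^{\eta s})$, so that $\phi(s)\ge s_+$. For $|\xi|\le1$ and $\eta\le1$,

$$\phi(s+\xi)-\phi(s)=\eta^{-1}\ln\big(1+\sigma(\eta s)(e^{\eta\xi}-1)\big)\le\sigma(\eta s)\,\xi+\eta .$$

Here we used $\ln(1+t)\le t$, and $e^t\le1+t+t^2$ for $|t|\le1$. Since $|\xi_t^\pm|\le1$, summing over the rounds gives

$$\mathbb E\big[(S_m^-)_++(S_m^+)_+\big]\le\frac{2\ln2}\eta+m(R+2\delta+2\eta)\le m\Big(R+\frac4{\sqrt m}+2\delta\Big).\tag{8}$$

*Step 3: rounding.* Fix $(x,y,\tau)$. Then $\hat F(x)=s_j(x)$, where $j$ is uniform on $\{B+1,\dots,B+m\}$.

Let $U^\pm=N\sum_te^\pm(g_t(x))$. We have $e^-(s_j)=1$ exactly when $j\le U^-$, and $e^+(s_j)=1$ exactly when $j>mN-U^+$. The numbers of such $j$ in $\{B+1,\dots,B+m\}$ are at most

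$$(U^--B)_+=N(S_m^-)_+\qquad\text{and}\qquad\big(U^++B-m(N-1)\big)_+=N(S_m^+)_+ .$$

Divide by $m$, take expectations and apply (8). ∎

### C.5 Proof of Theorem 3.10

Put $G=2N-1$, $\eta=1/(G\sqrt m)$, $\mu_1=0$ and $e=\mathbb E|F-r|$. In round $t\le m$, obtain $g_t\in\mathcal F$ and $b_t\in\mathcal C$ by calls with the objectives

$$\mathbb E\big[(y-\mu_t)\,I[g\le\mu_t]\big]\qquad\text{and}\qquad\mathbb E\big[(\mu_t-y)\,b/N\big].$$

Let $\psi_t=2b_t-1-2N\,I[g_t\le\mu_t]$, so that $|\psi_t|\le G$. Let $\mu_{t+1}$ be $\mu_t+\eta\psi_t$ clipped to $[0,1]$.

Let $\psi_t^*=2c-1-2\,\#\{k:f_k\le\mu_t\}$. As in (7), $|\psi_t^*|\le G$ and $(F-\mu_t)\psi_t^*\ge|F-\mu_t|$. Replacing $y$ by $r(x)$ changes neither objective. Comparing the calls with $f_1,\dots,f_N$ and $c$ therefore gives

$$\mathbb E[(r-\mu_t)\psi_t]\ge\mathbb E[(r-\mu_t)\psi_t^*]-4N\delta\ge\mathbb E|F-\mu_t|-Ge-4N\delta .$$

Clipping does not increase the distance to $r$, so

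$$\mathbb E(r-\mu_{t+1})^2\le\mathbb E(r-\mu_t)^2-2\eta\,\mathbb E[(r-\mu_t)\psi_t]+\eta^2G^2 .$$

Summing over $t$ shows that the average of $\mathbb E[(r-\mu_t)\psi_t]$ is at most $G/\sqrt m$. By convexity, $\mu=m^{-1}\sum_{t\le m}\mu_t$ satisfies

$$\mathbb E|F-\mu|\le Ge+G/\sqrt m+4N\delta.\tag{9}$$

Now run Meta-Algorithm 2 on the pairs $(x,\mu(x))$ with the loss $\min\{1,|y-a|\}$, which is the absolute loss on $[0,1]$. Theorem 3.9 gives

$$\mathbb E|\hat F-\mu|\le N\big(\mathbb E|F-\mu|+4/\sqrt m+2\delta\big).$$

By the triangle inequality and (9),

$$\mathbb E|\hat F-r|\le(N+1)\,\mathbb E|F-\mu|+e+\frac{4N}{\sqrt m}+2N\delta\le N^2\Big(3e+\frac7{\sqrt m}+10\delta\Big).\qquad∎$$
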